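# SHARP LARGE DEVIATION BOUNDS FOR SAMPLE QUANTILES AND ORDER STATISTICS UNDER STATIONARY m-DEPENDENCE

Claude

*Autonomous unpublished manuscript*

We ask how small the probability of a fixed error in the sample $p$-quantile can be, over all stationary $m$-dependent sequences with a continuous marginal. The error $\varepsilon$ is measured on the probability scale, and the sample size tends to infinity first. For $\varepsilon=m^{-\alpha}$ with $1<\alpha<2$ and $m\to\infty$, the best exponential rate is shown to be $(\pi^2+o(1))\,\varepsilon/\log(1/(m\varepsilon))$, while independent sampling gives a rate of order $\varepsilon^2$. The lower bound on the probability holds for every such sequence once $\varepsilon m\log m$ is small, and it fails without stationarity. The matching sequences are built from a signed kernel.

Keywords: large deviation, lower bound, order statistics, sample quantiles, stationary $m$-dependent random variables

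## 1. INTRODUCTION

Dependence usually makes a sample quantile less reliable, but suitably arranged dependence can make it much more reliable. This paper concerns the limit of that gain when the sample is stationary and its memory is finite.

We begin with the definitions. A sequence $\{X_i\}$ is $m$-dependent if any two subfamilies whose index sets are more than $m$ apart are independent. It is enough to check this for a left and a right half-line. The sequence is stationary if its law is shift invariant. We always assume that the marginal distribution function $F$ is continuous, and we fix $0<p<1$. Write $F_n$ for the empirical distribution function of $X_1,\dots,X_n$, write $X_{(1)}\le\dots\le X_{(n)}$ for the order statistics, and put
$$\xi_p=\inf\{x:F(x)\ge p\},\qquad \hat\xi_{np}=X_{(\lceil np\rceil)}.$$

Asymptotic normality of $\hat\xi_{np}$ under $m$-dependence is due to Sen [11]. Moderate deviations for independent samples were obtained by Xu and Miao [14] and by Miao, Chen, and Xu [10]. Wu, Wang, and Hu [13] extended them as follows.

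**THEOREM 1.1:** *Suppose that $\{X_i\}$ is stationary and $m$-dependent, that $F$ has a continuous positive density $f$ near $\xi_p$, and that $\delta^*>0$ is the long-run variance of $I(X_i\le\xi_p)$. If $b_n\to\infty$ and $b_n/\sqrt n\to0$, then for $r>0$,*
$$\lim_{n\to\infty}\frac1{b_n^2}\log P\Big(\frac{\sqrt n}{b_n}|\hat\xi_{np}-\xi_p|\ge r\Big)=-\frac{f^2(\xi_p)r^2}{2\delta^*}.$$

At the excluded endpoint $b_n=\sqrt n$, the independent case is classical; see Book [2], Xu and Miao [14], and, for exact asymptotics, Fan [5].

**THEOREM 1.2:** *For an independent sample and $0<\varepsilon<\min(p,1-p)$,*
$$\lim_{n\to\infty}\frac1n\log P(|F(\hat\xi_{np})-p|\ge\varepsilon)=-\min_{u=p\pm\varepsilon}\Big\{p\log\frac pu+(1-p)\log\frac{1-p}{1-u}\Big\}.$$

For a given dependent sequence, large deviations were studied by Singh [12] and Bryc [3], and Cramér-type expansions by Heinrich [6] and Jirak [9]. We look instead for the largest exponent over all stationary $m$-dependent sequences. For sample means this question is trivial, because the sums can telescope (see Janson [8]).

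For quantiles, Theorem 1.2 shows that an exponent of order $\varepsilon^2$ is attainable. In the other direction, the error is at least $\varepsilon$ whenever no $F(X_i)$ falls in $(p-\varepsilon,p+\varepsilon)$. When $m\varepsilon$ is small, the local lemma of Erdős and Lovász [4] therefore bounds the exponent by $(2+O(m\varepsilon))\varepsilon$. We know of no better bound in the literature that is uniform over the class.

We show that neither order is the right one, and we find the optimal exponent, with its constant, for $\varepsilon=m^{-\alpha}$, $1<\alpha<2$.

Section 2 states the results. Section 3 derives them from four lemmas, which are proved in Section 4. Throughout, $p_*=\min(p,1-p)$, $\log$ is the natural logarithm, and $\mathrm i$ is the imaginary unit. The positive constants $c,C$ depend at most on $p$ and may change from line to line.

## 2. MAIN RESULTS

Let $1\le k_n\le n$ be any ranks with $k_n/n\to p$. The choice $k_n=\lceil np\rceil$ gives the sample quantile. For $\varepsilon>0$ put
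$$P_n(\varepsilon)=P(|F(X_{(k_n)})-p|\ge\varepsilon),\qquad Q_n(\varepsilon)=P(|F_n(\xi_p)-p|\ge\varepsilon),\qquad L=\log\frac1{m\varepsilon}.$$
Up to rounding of the ranks, $Q_n(\varepsilon)$ is the probability that the confidence interval $[X_{(n(p-\varepsilon))},X_{(n(p+\varepsilon))}]$ misses $\xi_p$. In this section $K$ is a sufficiently large constant depending only on $p$.

Our first result is a lower bound valid for every sequence.

**THEOREM 2.1:** *Let $\{X_i\}$ be stationary and $m$-dependent, with $m\ge2$ and $F$ continuous.*

*(i) If $L-\log(K\log m)\ge10$, then*
$$\liminf_{n\to\infty}\frac1n\log P_n(\varepsilon)\ge-\frac{\pi^2\varepsilon}{L-\log(K\log m)}.$$

*(ii) If $L-\log K\ge10$, then*
$$\liminf_{n\to\infty}\frac1n\log Q_n(\varepsilon)\ge-\frac{\pi^2\varepsilon}{L-\log K}.$$

The second result shows that neither the logarithm nor the constant $\pi^2$ can be improved.

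**THEOREM 2.2:** *Let $F$ be continuous, $m\ge2$, and*
$$\frac{K(\log m)^9}{m^2}\le\varepsilon\le\frac1{Km}.\tag{2.1}$$
*There is a stationary $m$-dependent sequence with marginal $F$, depending on $p$ and $\varepsilon$, such that*
$$\limsup_{n\to\infty}\frac1n\log\max\{P_n(\varepsilon),Q_n(\varepsilon)\}\le-\frac{\pi^2\varepsilon}{L+10\log L}.$$

Thus, as $m\to\infty$ within (2.1), the best exponent is asymptotic to $\pi^2\varepsilon/L$. This holds for $Q_n$ whenever $L\to\infty$, and for $P_n$ whenever $L/\log\log m\to\infty$. In the setting of Theorem 1.1 we obtain the following.

**COROLLARY 2.1:** *Let $F$ be continuous, with a continuous positive density $f$ near $\xi_p$, and let $1<\alpha<2$. Then, as $m\to\infty$,*
$$\sup\ \liminf_{n\to\infty}\Big\{-\frac1n\log P(|\hat\xi_{np}-\xi_p|\ge m^{-\alpha})\Big\}\sim\frac{\pi^2f(\xi_p)}{\alpha-1}\cdot\frac{m^{-\alpha}}{\log m},$$
*where the supremum is over all stationary $m$-dependent sequences with marginal $F$. The same holds with $\limsup$ in place of $\liminf$.*

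*Remark 1:* The logarithm is caused by stationarity. Let $V_j$ be independent and uniform on $(0,1)$. The sequence $V_1,1-V_1,V_2,1-V_2,\dots$ is 1-dependent and has uniform marginals. Its sample median is within $\varepsilon$ of $1/2$ as soon as one complete pair is. Hence $P_n(\varepsilon)\le(1-2\varepsilon)^{\lfloor n/2\rfloor}$, and the exponent is at least $\varepsilon$.

*Remark 2:* A restriction $\varepsilon=O(1/m)$ is necessary in Theorem 2.1. Take the partition of Lemma 3.3 below with $\ell$ of order $m$. In each block of length $\ell_j$, independently, place in random order one uniform point from each of $\ell_j$ equal subintervals of $(0,1)$. Then $|F_n(x)-x|\le1/\ell+4\ell/n$ on $[0,1]$. So $P_n(\varepsilon)=Q_n(\varepsilon)=0$ for $\varepsilon>1/\ell$ and all large $n$.

*Remark 3:* We do not determine the optimal exponent below the range (2.1). For $P_n$, we also do not obtain its exact asymptotics when $L=O(\log\log m)$.

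## 3. PROOFS OF MAIN RESULTS

The lower bound uses two lemmas. The first is a form of the standard factorization for 1-dependent products; compare Heinrich [6] and Aaronson et al. [1].

**LEMMA 3.1:** *Let $\{V_j\}$ be a stationary 1-dependent sequence of bounded complex random variables. Put $W_j=E(V_1\cdots V_j)$ and $u_l=E\prod_{j=1}^l(V_j-1)$, with $W_0=W_{-1}=1$ and $W_j=0$ for $j\le-2$. Then*
$$W_{j+1}-W_j=\sum_{l\ge1}u_lW_{j-l},\qquad j\ge-1.\tag{3.1}$$
*If $E|V_1-1|^2\le10^{-8}$, there are complex numbers $A,\rho$ such that $1/2\le|A|\le2$ and*
$$|W_j-A\rho^j|\le10^{-j}\quad(j\ge0),\qquad|\rho-1|\le\min\{1/50,\ C(|u_1|+E|V_1-1|^2)\}.$$

**LEMMA 3.2:** *Let $T_n$ be the partial sums of a stationary $m$-dependent sequence that takes two values in $[-1,1]$ and has mean $-\varepsilon<0$. Suppose that $0<\lambda\le1$ and*
$$\limsup_{n\to\infty}n^{-1}\log Ee^{\lambda T_n}>0.\tag{3.2}$$
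*Then $\liminf_n n^{-1}\log P(T_n>t_n)\ge-\lambda\varepsilon$ for every sequence $t_n=o(n)$.*

The construction uses two further lemmas. A *labelling rule* assigns to each admissible sequence of lengths $(\ell_j)_{j\in\mathbb Z}$ the law of a 1-dependent sequence of labels $(N_j)_{j\in\mathbb Z}$. We require that the law of $(N_{j+1},\dots,N_{j+r})$ depend only on $(\ell_{j+1},\dots,\ell_{j+r})$. The next lemma is derived from the coloring of Holroyd and Liggett [7].

**LEMMA 3.3:** *There is an absolute constant $C_0$ such that, for every power of two $\ell$, there is a stationary random partition of $\mathbb Z$ into intervals (blocks) with lengths in $[\ell,2\ell]$ and with the following property. Given the partition, label the blocks by any labelling rule. Record at each site the length and label of its block and its position in that block. Then the sequence of records is stationary and $C_0\ell$-dependent.*

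The last lemma is the main step of the construction.

**LEMMA 3.4:** *Let $\lambda>0$ be sufficiently small, $\delta=e^{-\pi^2/\lambda}$ and $H=\lceil1/\delta\rceil$. For lengths $\ell_j\ge3H/p_*$ there is a labelling rule with integer labels $0\le N_j\le\ell_j$ such that, for $r\ge1$ and $|s|\le\lambda-2\lambda^2$,*
$$E\exp\Big\{s\sum_{j=1}^r(N_j-p\ell_j)\Big\}\le\exp\{2H+C\delta\lambda^{-7}r\}.$$

**Proof of Theorem 2.1:** The variables $U_i=F(X_i)$ are uniform. Write $S_n(u)=\sum_{i\le n}I(U_i\le u)$. Since $K$ is large, $m\varepsilon$ is small and $\varepsilon<p_*$. The constants $C$ below do not depend on $K$.

Steps of size $p_*\le1/2$ cannot jump over the arc $[1/4,3/4]$ modulo 1. So there is an integer $d\in[m,m+1/p_*]$ for which $\omega=e^{-2\pi\mathrm idp}$ has $\operatorname{Re}\omega\le0$. Consecutive blocks of $d$ observations form a stationary 1-dependent sequence. Put
$$\Pi(w)=\frac{w(w-1)(w-\omega^2)}{|1-\omega|^2}.$$
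Since $|\Pi(\omega e^{\mathrm it})|=|\cos t-\operatorname{Re}\omega|/(1-\operatorname{Re}\omega)$, we have $|\Pi|\le1=|\Pi(\omega)|$ on the unit circle. Consequently
$$\Pi(w)^N=\sum_{j=N}^{3N}a_{Nj}w^j,\qquad|a_{Nj}|\le1.$$

For $0<\lambda\le1$, the map $\zeta=\tan(\pi z/(4\lambda))$ sends the strip $|\operatorname{Re}z|<\lambda$ conformally onto the unit disc. It sends $0$ to $0$ and $2\pi\mathrm i$ to $\mathrm iR$, where
$$R=\tanh\frac{\pi^2}{2\lambda},\qquad\log\frac1R\ge2e^{-\pi^2/\lambda}.\tag{3.3}$$

(i) Define $\lambda\le1$ by $e^{-\pi^2/\lambda}=K\varepsilon m\log m$. Consider
$$T_n=S_n(p-\varepsilon)-np\quad\text{and}\quad T_n=np-S_n(p+\varepsilon).$$
For either choice, $T_n>|k_n-np|$ implies $|U_{(k_n)}-p|\ge\varepsilon$. By Lemma 3.2, it suffices to show that one of the two satisfies (3.2). Suppose that neither does.

Let $A_j$ be the event that no $U_i$ of the $j$th block lies in $(p-\varepsilon,p+\varepsilon]$, so that $P(A_j^c)\le2d\varepsilon$. Let $Y_j$ be the number of $U_i\le p$ in that block, minus $dp$. Apply Lemma 3.1 to $V_j=e^{zY_j}I(A_j)$, and form the entire function
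$$\Psi_N(z)=\sum_ja_{Nj}W_j(z).\tag{3.4}$$
We estimate it in three places.

First, on $A_1\cap\dots\cap A_j$ we have $S_{jd}(p-\varepsilon)=S_{jd}(p)=S_{jd}(p+\varepsilon)$. Use the first count when $\operatorname{Re}z\ge0$ and the last when $\operatorname{Re}z\le0$. The failure of (3.2) and convexity give $|W_j(z)|\le e^{o(j)}$ uniformly in the strip. Hence
$$|\Psi_N(z)|\le e^{o(N)},\qquad|\zeta|<1.\tag{3.5}$$

Second, let $r_0=10^{-5}/d$. If $|\zeta|\le r_0$, then $|z|\le2r_0$, and so
$$(E|V_1-1|^2)^{1/2}\le3\cdot10^{-5}+\sqrt{2d\varepsilon}\le10^{-4}.$$
Lemma 3.1 gives $|\Psi_N(z)-A\Pi(\rho)^N|\le(2N+1)10^{-N}$ with $|\rho-1|\le1/50$. Since then $|\Pi(\rho)|\le1/10$,
$$|\Psi_N(z)|\le(2N+3)10^{-N},\qquad|\zeta|\le r_0.\tag{3.6}$$

Third, the counts are integers, so $W_j(2\pi\mathrm i)=\omega^jW_j(0)$. At $z=0$, Lemma 3.1 yields $A_0,\rho_0$ with $|\rho_0-1|\le Cd\varepsilon$. Therefore $\Psi_N(2\pi\mathrm i)=A_0\Pi(\omega\rho_0)^N+O(N10^{-N})$, and
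$$\lim_{N\to\infty}N^{-1}\log|\Psi_N(2\pi\mathrm i)|=\log|\Pi(\omega\rho_0)|\ge-Cd\varepsilon.\tag{3.7}$$

By (3.5), (3.6) and Hadamard's three-circles theorem in the variable $\zeta$, the limit in (3.7) is at most $-(\log10)\log(1/R)/\log(1/r_0)$. With (3.3), this gives
$$2K\varepsilon m\log m\le\log(1/R)\le Cd\varepsilon\log(1/r_0)\le C\varepsilon m\log m,$$
which is false for large $K$.

(ii) Now define $\lambda\le1$ by $e^{-\pi^2/\lambda}=Km\varepsilon$, and consider $T_n=\pm(S_n(p)-np)-n\varepsilon$. Since $nF_n(\xi_p)=S_n(p)$ almost surely, it again suffices to show that one choice of sign satisfies (3.2). Suppose that neither does, and use (3.4) with $V_j=e^{zY_j}$. Then $|\Psi_N(2\pi\mathrm i)|=1$, and $|\Psi_N|\le e^{3\lambda\varepsilon dN+o(N)}$ in the strip.

Let $D$ be the forward difference in $j$. By (3.1),
$$D^rW_j=\sum_{l\ge1}u_lD^{r-1}W_{j-l},\qquad r\ge1,\ j\ge-1.$$
Here $u_l(z)$ vanishes at $z=0$ to order at least $l$. By induction on $r$, $D^rW_j$ vanishes there to order at least $\min(r,j+2)$. The function $\Psi_N$ is a linear combination of the $D^NW_j$ with $j\ge N$, so it vanishes at $0$ to order at least $N$.

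The Schwarz lemma now gives $1\le R^Ne^{3\lambda\varepsilon dN+o(N)}$. By (3.3), $2Km\varepsilon\le3\varepsilon d$, which is false for large $K$. ∎

**Proof of Theorem 2.2:** Define $\lambda\in(0,1)$ by
$$\delta\lambda^{-9}=m\varepsilon,\qquad\delta=e^{-\pi^2/\lambda}.$$
For large $K$, the number $\lambda$ is small, and
$$\pi^2/\lambda=L+9\log(1/\lambda),\qquad1/\lambda\le L\le\log m.\tag{3.8}$$
By (2.1), $m$ is large and $H\le2/\delta\le2m/K$. Let $\ell$ be the largest power of two with $C_0\ell\le m$. Then $\ell\ge3H/p_*$.

Label the partition of Lemma 3.3 by the rule of Lemma 3.4. Put $\eta_i=1$ at the first $N_j$ sites of block $j$, and $\eta_i=0$ at its other sites. The sequence $\{\eta_i\}$ is stationary and $m$-dependent. Let $S_n=\sum_{i=1}^n\eta_i$ and $s_0=\lambda-2\lambda^2$.

The set $\{1,\dots,n\}$ consists of at most $n/\ell$ full blocks and at most $4\ell$ other sites. Conditioning on the partition, we get
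$$\limsup_{n\to\infty}\frac1n\log Ee^{s(S_n-np)}\le\frac{C\delta\lambda^{-7}}\ell\le C\lambda^2\varepsilon,\qquad|s|\le s_0.\tag{3.9}$$
By Jensen's inequality at $s=\pm s_0$, the mean $p'=E\eta_1$ satisfies $|p'-p|\le C\lambda\varepsilon<\varepsilon$.

Take independent uniform variables $V_i$, independent of $\{\eta_i\}$, and set
$$U_i=\eta_i\,p'V_i+(1-\eta_i)\big(p'+(1-p')V_i\big),\qquad X_i=F^{-1}(U_i).$$
Then $\{X_i\}$ is stationary and $m$-dependent with marginal $F$, and $F(X_i)=U_i$.

Given $\{\eta_i\}$, the count $S_n(p-\varepsilon)=\sum_{i\le n}I(U_i\le p-\varepsilon)$ is binomial with parameters $S_n$ and $1-u$, where $u=(p'-p+\varepsilon)/p'$. Thus $Ee^{s_0S_n(p-\varepsilon)}=Ee^{s_1S_n}$, with
$$0\le s_1=\log\big(u+(1-u)e^{s_0}\big)\le s_0-u(1-e^{-s_0}).$$
The event $U_{(k_n)}\le p-\varepsilon$ means $S_n(p-\varepsilon)\ge k_n$. Since $pu=\varepsilon(1+O(\lambda))$, Markov's inequality and (3.9) give
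$$\limsup_{n\to\infty}\frac1n\log P(U_{(k_n)}\le p-\varepsilon)\le-pu(1-e^{-s_0})+C\lambda^2\varepsilon\le-\lambda\varepsilon(1-C\lambda).\tag{3.10}$$
The same argument for $1-\eta_i$ and $1-U_i$ bounds $P(U_{(k_n)}\ge p+\varepsilon)$.

For $Q_n$, note that given $\{\eta_i\}$, the variable $|S_n(p)-S_n|$ is binomial with at most $n$ trials and success probability at most $C\lambda\varepsilon$. Its conditional exponential moment at $s_0$ is at most $e^{C\lambda^2\varepsilon n}$. So (3.9) also holds for $S_n(p)$, and Markov's inequality at $\pm s_0$ gives the final bound in (3.10) for $Q_n(\varepsilon)$.

Finally, (3.8) shows that $\lambda(1-C\lambda)\ge\pi^2/(L+10\log L)$ when $K$ is large. ∎

**Proof of Corollary 2.1:** Let $\varepsilon_-$ and $\varepsilon_+$ be the smaller and the larger of the two numbers $|F(\xi_p\pm m^{-\alpha})-p|$. Both are asymptotic to $f(\xi_p)m^{-\alpha}$. For large $m$, the probability in the corollary lies between $P_n(\varepsilon_+)$ and $P_n(\varepsilon_-)$. Apply Theorem 2.1(i) at $\varepsilon_+$ and Theorem 2.2 at $\varepsilon_-$. In both cases $L\sim(\alpha-1)\log m$. ∎

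## 4. PROOFS OF LEMMAS 3.1–3.4

**Proof of Lemma 3.1:** Expand $\prod_{k\le j+1}(1+(V_k-1))$, and sort the terms by the length $l$ of the final run of factors $V_k-1$. Unless this run fills the product, it is preceded by a factor 1, which separates it from the rest. By 1-dependence, (3.1) follows. Equivalently,
$$\sum_{j\ge-1}W_jt^{j+1}=\frac1{\Delta(t)},\qquad\Delta(t)=1-t-\sum_{l\ge1}u_lt^{l+1}.$$

Let $\sigma^2=E|V_1-1|^2\le10^{-8}$. The Cauchy–Schwarz inequality, applied to the odd and the even factors, gives $|u_l|\le\sigma^l$. Hence, for $|t|\le10$,
$$|\Delta(t)-(1-t)|\le100|u_1|+1002\sigma^2\le0.011.$$
By Rouché's theorem, $\Delta$ has exactly one zero $t_0$ in this disc, and $|t_0-1|$ obeys the same bound. Moreover, $|\Delta|\ge8$ on $|t|=10$, and $|\Delta'(t_0)+1|\le0.01$ by Cauchy's estimate. The residue theorem gives the claim with $\rho=1/t_0$ and $A=-1/(t_0^2\Delta'(t_0))$. ∎

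**Proof of Lemma 3.2:** The sum $T_h$ takes at most $h+1$ values. By (3.2), there are $c_0>0$ and arbitrarily large $h$ for which some $x=x(h)$ satisfies $e^{\lambda x}P(T_h=x)\ge e^{c_0h}$. Then $x\ge c_0h$ and $P(T_h=x)\ge e^{-\lambda x}$.

Fix $0<\tau<c_0$, and take such an $h$ with $x-m>\tau(h+m)$. Put
$$r=\Big\lfloor\frac{n(\varepsilon+\tau)}{x-m+\varepsilon(h+m)}\Big\rfloor.$$
Cut $\{1,\dots,n\}$ into $r$ stretches of length $h$, each followed by a gap of length $m$, and a final stretch. The length $n'=n-r(h+m)$ of the final stretch is asymptotically a positive fraction of $n$.

The stretches are independent. By the law of large numbers, for large $n$ the following event has probability at least $e^{-\lambda xr}/2$: each of the first $r$ sums equals $x$, and the last is at least $-\varepsilon n'-\tau n/2$. On this event,
$$T_n\ge r(x-m)-\varepsilon n'-\tau n/2=\tau n/2-O(1)>t_n.$$
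The lower limit in the lemma is therefore at least $-\lambda(\varepsilon+\tau)x/(x-m)$. Let $h\to\infty$ and then $\tau\to0$. ∎

**Proof of Lemma 3.3:** Consider a stationary partition with block lengths at most $2\ell$, whose left endpoints form an $r$-dependent indicator sequence. We claim that the labelled records are stationary and $(r+6\ell)$-dependent.

Stationarity holds because a rule does not depend on how the blocks are numbered. The blocks meeting $(-\infty,0]$ and those meeting $(r+6\ell,\infty)$ are separated by at least one block. So the two families of records are independent given the partition. Their conditional laws depend only on the endpoints in $(-\infty,2\ell]$ and in $(r+4\ell,\infty)$, respectively. These are independent, which proves the claim.

It remains to construct partitions with $r\le C\ell$. We use Theorem 1 of [7]: there is a stationary 1-dependent sequence with values in $\{1,2,3,4\}$ whose neighboring values always differ.

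For $\ell=1$, take the singletons. Given the partition for $\ell$, label its blocks by this coloring, and keep only the left endpoints of blocks whose color is a local maximum. Successive local maxima are between 2 and 6 blocks apart, so the new intervals have lengths in $[2\ell,12\ell]$. Cut each of them from the left into pieces of length $2\ell$, attaching the remainder to the last piece.

The new lengths lie in $[2\ell,4\ell]$. The new partition is a shift-equivariant function, of range at most $C\ell$, of the old records. Thus $r(2\ell)\le r(\ell)+C\ell$, and summing gives $r(\ell)\le C\ell$. ∎

**Proof of Lemma 3.4:** Informally, $N_j-p\ell_j$ will be the sum of a telescoping term and an independent term with a *signed* density. The signed density has an exceptionally small Laplace transform, and the telescoping term hides its negative part. The general device of defining a 1-dependent law by formulas that factorize, and proving positivity afterwards, goes back to Aaronson et al. [1].

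Put $\lambda_1=\lambda-\lambda^2$, $\lambda_2=\lambda-2\lambda^2$, $a=\pi/(2\lambda)$ and $a_1=\pi/(2\lambda_1)$.

*Step 1: the signed kernel.* Let $c_k=\cosh(2\pi ak)\ge\delta^{-k}/2$, and define the damped Blaschke product
$$B(z)=e^{\delta(z^2-\lambda^2)}\prod_{k\ge1}\frac{c_k-\cos az}{c_k+\cos az}.$$
It is even, real on the real axis, and analytic near the closed strip $|\operatorname{Re}z|\le\lambda$. It vanishes at $2\pi\mathrm ik$ for every integer $k\ne0$.

In the strip $\operatorname{Re}\cos az\ge0$. So each factor has modulus at most 1, and the $k$th differs from 1 by at most $2|\cos az|/c_k$. With $y=\operatorname{Im}z$, it follows that
$$|B(z)|\le e^{-\delta y^2},\qquad|B(z)-1|\le C\delta e^{a|y|}.\tag{4.1}$$

Let $q(x)=(2\pi)^{-1}\int B(\mathrm iy)e^{-\mathrm ixy}dy$. This is a real, even, continuous function with Laplace transform $B$. Shifting the contour, and then using Poisson summation, we get
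$$|q(x)|\le\delta^{-1/2}e^{-\lambda|x|},\qquad\sum_{n\in\mathbb Z}q(x+n)=B(0).\tag{4.2}$$

For bounded $\varphi$, define the local norms
$$\|\varphi\|_x^2=\int\frac{\varphi(u)^2}{\cosh(2\lambda(u-x))}\,du.$$
By (4.1) and Plancherel's theorem, convolution with $q$ is a contraction on $L^2(e^{\pm2\lambda u}du)$, and hence on $L^2(\cosh(2\lambda(u-x))du)$. Since $q$ is even, duality gives
$$\|q*\varphi\|_x\le\|\varphi\|_x.\tag{4.3}$$

The probability density $\nu(x)=\lambda_1/(\pi\cosh\lambda_1x)$ has Laplace transform $1/\cos a_1z$. So $q*\nu-B(\lambda_1)\nu$ has transform $(B(z)-B(\lambda_1))/\cos a_1z$, which has no pole in the strip. On the lines $\operatorname{Re}z=\pm\lambda$ we have $|\cos a_1z|\ge\lambda\cosh a_1y$. Since $a_1-a\ge1$, (4.1) bounds the transform on these lines by $C\delta\lambda^{-1}e^{-|y|}$.

Shifting the contour gives $|q*\nu-B(\lambda_1)\nu|(x)\le C\delta\lambda^{-1}e^{-\lambda|x|}$. As $|B(\lambda_1)-1|\le C\delta$, we conclude that
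$$|q*\nu-\nu|\le C\delta\lambda^{-2}\nu.\tag{4.4}$$

*Step 2: an invariant class of functions.* Put
$$\gamma(x)=(1-|x|/H)_+,\quad\chi=I_{[-H,H]},\quad\nu_1=\nu*I_{[-1/2,1/2]},\quad\kappa=\nu*\nu_1,\quad\theta=\delta\lambda^{-5},$$
and define
$$\mathcal T\varphi=q*(\gamma\varphi)+\theta\,\kappa*(\chi\varphi).$$

Call $h$ *regular* if $h=\nu*\mu$ for a bounded function $\mu\ge0$. Since $|(\log\nu)'|\le\lambda_1$, a regular function satisfies
$$h(u)\le e^{\lambda_1|u-x|}h(x),\qquad\|h\|_x\le2\lambda^{-1}h(x).\tag{4.5}$$
Let $\mathcal C$ be the class of bounded functions $\varphi=h+v$ with $h$ regular and $\|v\|_x\le h(x)/4$ for all $x$. It is translation invariant and contains the constant 1.

For such a decomposition, $\int_j^{j+1}v^2\le\cosh(2\lambda)h(j)^2/16$ for every integer $j$. As $\lambda$ is small, (4.5) and the Cauchy–Schwarz inequality give
$$\int_j^{j+1}\psi\varphi\ge\frac12\int_j^{j+1}\psi h\qquad\text{for every regular }\psi.\tag{4.6}$$
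In particular, every integrable member of $\mathcal C$ has a nonnegative integral.

We claim that $\mathcal T\mathcal C\subset\mathcal C$. Take $\varphi=h+v\in\mathcal C$ with $h=\nu*\mu$, and introduce the regular functions
$$g=\nu*(\chi h),\qquad h_0=\nu*(\gamma\mu).$$
Restricting the integral that defines $g$ to a unit interval shows that $\chi h\le C\lambda^{-1}g$.

If $t$ lies between $x$ and $u$, then $\nu(x-t)\nu(t-u)\ge(\lambda_1/\pi)\nu(x-u)$. Also $|\gamma'|\le\delta\chi$. Therefore
$$|\gamma(x)-\gamma(u)|\,\nu(x-u)\le C\delta\lambda^{-1}\int\chi(t)\nu(x-t)\nu(t-u)\,dt.$$
Integrating against $\mu(u)\,du$ gives
$$|\gamma h-h_0|\le C\delta\lambda^{-1}g,\qquad\text{and hence}\qquad h_0\le C\lambda^{-1}g.\tag{4.7}$$

Since $H$ is an integer, (4.6) yields $\nu_1*(\chi\varphi)\ge\frac12\nu_1*(\chi h)\ge0$. Thus $\kappa*(\chi\varphi)$ is regular, and by (4.5) it is at least $\frac12\nu_1*g\ge cg$. We can now write $\mathcal T\varphi=\tilde h+\tilde v$, where $\tilde h$ is regular and
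$$\tilde h=h_0+\theta\,\kappa*(\chi\varphi)\ge h_0+c\theta g,$$
$$\tilde v=(q*h_0-h_0)+q*(\gamma h-h_0)+q*(\gamma v).$$

By (4.3)–(4.5) and (4.7), the first two terms of $\tilde v$ have $\|\cdot\|_x$ at most $C\delta\lambda^{-4}g(x)$. For the third, use $\gamma(u)\le\gamma(x)+\delta\chi(u)|u-x|$. Splitting $[-H,H]$ into unit intervals, and using $h(j)\le C\lambda^{-1}g(j)$ and (4.5), we find
$$\int_{-H}^H\frac{(u-x)^2v(u)^2}{\cosh(2\lambda(u-x))}du\le C\lambda^{-2}g(x)^2\sum_{j\in\mathbb Z}(1+|j-x|)^2e^{-2\lambda^2|j-x|}\le C\lambda^{-8}g(x)^2.$$
By (4.3), it follows that $\|q*(\gamma v)\|_x\le\gamma(x)h(x)/4+C\delta\lambda^{-4}g(x)$. Using (4.7) once more,
$$\|\tilde v\|_x\le\tfrac14h_0(x)+C\delta\lambda^{-4}g(x)\le\tfrac14\tilde h(x),$$
because $\theta=\delta\lambda^{-5}$ and $\lambda$ is small. This proves the claim.

*Step 3: the labels.* Let $Z=H(B(0)+2\theta)$. By (4.1), $Z\ge H$. Put
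$$w(x,t)=\frac{\gamma(x)q(t)+\theta\chi(x)\kappa(t)}Z,\qquad w_0(x)=\frac{B(0)\gamma(x)+\theta\chi(x)}Z.$$
Then $w_0$ is a probability density. By (4.2) and $\sum_n\kappa(t+n)=1$, we have $\sum_nw(x,t+n)=w_0(x)$ for all $t$.

For integers $n_1,\dots,n_r$, write $y_j=n_j-p\ell_j$ and define
$$\mathsf P(n_1,\dots,n_r)=\int\prod_{j=1}^rw(x_{j-1},\,y_j+x_j-x_{j-1})\;w_0(x_r)\,dx_0\cdots dx_r.\tag{4.8}$$
Use the same formula on every interval of indices, with $\mathsf P(\emptyset)=1$.

To see that these numbers are nonnegative, put $\varphi_0=1$ and $\varphi_j(x)=Z^{-1}(\mathcal T\varphi_{j-1})(x+y_j)$. By Step 2, each $\varphi_j$ lies in $\mathcal C$, and so does the integrable function $\mathcal T\varphi_r$. Hence
$$\mathsf P(n_1,\dots,n_r)=\int w_0\varphi_r=Z^{-1}\int\mathcal T\varphi_r\ge0.$$

Summing (4.8) over $n_j$ replaces the $j$th factor by $w_0(x_{j-1})$, so that
$$\sum_{n_j}\mathsf P(n_1,\dots,n_r)=\mathsf P(n_1,\dots,n_{j-1})\,\mathsf P(n_{j+1},\dots,n_r).$$
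For $j=1$ and $j=r$ this is consistency, and for the other $j$ it is 1-dependence. Kolmogorov's extension theorem gives an integer sequence $(M_j)$ with these probabilities. Let $N_j$ be the point of $[0,\ell_j]$ nearest to $M_j$. This defines a labelling rule.

*Step 4: the exponential moment.* Let $|s|\le\lambda_2$. Since $p_*\ell_j\ge3H$,
$$s(N_j-p\ell_j)\le\max\{s(M_j-p\ell_j),-3H|s|\}.$$
Apply this inequality under the probability law $\mathsf P$, and then expand by (4.8). The expectation in the lemma is at most
$$\int_{[-H,H]^{r+1}}e^{sx_0}\prod_{j=1}^rG_j(x_{j-1},x_j)\;e^{-sx_r}w_0(x_r)\,dx_0\cdots dx_r,\tag{4.9}$$
where, with $t_n=n-p\ell_j+x'-x$,
$$G_j(x,x')=\sum_{n\in\mathbb Z}w(x,t_n)\max\{e^{st_n},e^{s(x'-x)-3H|s|}\}.$$

The second entry of the maximum is at most $e^{-H|s|}$. So the maximum differs from $e^{st_n}$ by at most $I(|t_n|>H)$. Moreover, $|q(t)|+\kappa(t)\le C\delta^{-1/2}e^{-\lambda_2|t|}$ and $H\ge e^{\pi^2/\lambda}$. Therefore
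$$ZG_j(x,x')=\gamma(x)q_s(t_0)+\theta\chi(x)\kappa_s(t_0)+E_j(x,x'),\qquad|E_j|\le\delta,$$
where $q_s$ and $\kappa_s$ are the 1-periodizations of $e^{st}q(t)$ and $e^{st}\kappa(t)$.

The Fourier coefficients of $q_s$ are $B(s-2\pi\mathrm ik)$, which have modulus at most 1. Those of $\kappa_s$ have modulus at most
$$\int e^{st}\kappa(t)\,dt\le\frac C{\cos^2a_1s}\le C\lambda^{-2}.$$

For $\psi$ supported in $[-H,H]$, let $\|\psi\|_*$ be the $L^2[0,1]$ norm of $\sum_n|\psi(\cdot+n)|$. Then $\|\psi\|_{L^1}\le\|\psi\|_*$. Almost everywhere, $\sum_n\gamma(x+n)=H$ and $\sum_n\chi(x+n)=2H$. By Parseval's identity on the circle, the integral operator with kernel $G_j$ has norm, with respect to $\|\cdot\|_*$, at most
$$\frac{H+CH\theta\lambda^{-2}+2H\delta}Z\le1+C\delta\lambda^{-7}.$$
Since $\|w_0\|_*=1$ and $|s|\le1$, the integral (4.9) is at most $e^{2H}(1+C\delta\lambda^{-7})^r$. ∎
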